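\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[plain]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\bR}{\underline{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\begin{frontmatter}

\title{On verifying integer matrix products without division and without large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$, $B$, and $C$ be $n\times n$ integer matrices with entries at most $\alpha$ in absolute value. The equation $AB=C$ can be checked with $O(n^2)$ operations by using either random bits or exponentially large integers. We study deterministic computation trees that add, subtract, and multiply, but do not divide. If the values in such a tree grow at most like $\alpha^d$ for a constant $d<3$, then it needs $\Omega(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. We prove this for trees with comparisons that are correct for all $\alpha$, and for trees with equality tests that are correct for a single $\alpha\ge n^{10}$. For larger values, we consider trees whose tests are equalities of degree at most two in one of the three matrices. With $\alpha\ge n^{10}$ and values up to $\alpha^{O(n^\delta)}$, where $0\le\delta<1$, their optimal exponent is exactly $\max\{2,\omega(1-\delta/2,1,1-\delta/2)\}$. Under the same restrictions, we also determine the optimal exponents when $C$ is promised to have at most $k$ wrong entries.
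\end{abstract}

\begin{keyword}
matrix multiplication\sep verification\sep derandomization\sep lower bound\sep border rank
\end{keyword}

\end{frontmatter}

\section{Introduction}

Two $n\times n$ matrices can be multiplied with $n^{\omega+o(1)}$ operations, where $\omega\le 9/4$ in characteristic zero~\cite{OpenAI26}. With random bits, a proposed product is cheaper to check: Freivalds' test~\cite{Freivalds77} needs only $O(n^2)$ operations. Over the integers, the random bits can be traded for large numbers. Korec and Wiedermann~\cite{KW14} evaluate the rows of $AB-C$, viewed as polynomials, at a point beyond all their roots. This takes $O(n^2)$ deterministic operations, but on integers about $n$ times as long as the entries.

\medskip
Deterministic algorithms with small numbers are known when $C$ has at most $k$ wrong entries~\cite{GLLPT17,Kunnemann18,BGGW24,BGGW25}. Wu and Wang~\cite{WuWang23}, whose paper is our starting point, correct such a product with $O(\sqrt{k}n^2+k^2n)$ operations while keeping all values of $O(n^3\alpha^2)$, where $\alpha$ bounds the entries. Write $\omega(a,b,c)$ for the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix. For $k=n^\kappa$ with $1\le\kappa\le2$, Graia's algorithm~\cite{Graia26} corrects the product with exponent $\omega(1,1,\kappa-1)$. None of these methods beats recomputing $AB$ when $k=n^2$. This raises the question of whether fast deterministic verification requires large numbers, and if so, how large they must be.

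\medskip
Two lower bounds are close to this question. Bennett et al.~\cite{BGGW24} proved an $\Omega(n^\omega)$ barrier for algorithms that test $L_i(AB-C)R_i=0$ for fixed matrices $L_i$ and $R_i$, evaluating each test separately by a rectangular multiplication routine. Recently, Chen~\cite{Chen26} proved that every computation tree that verifies products of \emph{real} matrices has cost $\Omega(n^\omega)$. Chen's theorem does not carry over to integer inputs. Indeed, the algorithm of Korec and Wiedermann is a tree of cost $O(n^2)$, so a superquadratic bound over the integers must depend on the size of the values.

\medskip
In this paper, we prove lower bounds of this kind for deterministic trees over $+$, $-$, and $\times$. Suppose first that the values grow at most like $\alpha^d$ for a constant $d<3$, which includes the range used by Wu and Wang. Then verification costs $\Omega(n^\omega)$, however the tests are chosen. With at most $n^\kappa$ errors it costs $\Omega(n^{\omega(1,1,\kappa-1)})$, so detecting the errors has the same exponent as correcting them. Theorem~\ref{thm:all} proves this for trees that use comparisons and are correct for all $\alpha$. Theorem~\ref{thm:word} proves it for trees that use equality tests and are correct for one $\alpha\ge n^{10}$, so entries of $O(\log n)$ bits are already hard for such trees. In these settings, Freivalds' test cannot be derandomized with $n^{2+o(1)}$ operations unless $\omega=2$. (A preprint quoted in~\cite{Chen26} announces that $\omega=9/4$. We do not rely on it.)

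\medskip
For larger values we need a restriction: the tested polynomials must have degree at most two in one of the three matrices, while their degree in the other two is arbitrary. Then the same bounds hold for every constant $d$. Moreover, for equality tests and $\alpha\ge n^{10}$, Theorem~\ref{thm:tradeoff} gives the exact trade-off between the length of the integers and the number of operations, for every $\kappa$. Without a promise on the errors, integers $O(n^\delta)$ times as long as $\alpha$, where $0\le\delta<1$, give the optimal exponent
\[
\max\{2,\ \omega(1-\delta/2,\,1,\,1-\delta/2)\}.
\]
By Uzna\'nski's bounds~\cite{Uznanski26}, this equals $2$ once $\delta\ge 6-4\sqrt2\approx0.3432$. It exceeds $2$ whenever $\delta<\omega-2$. We do not settle the case in which $d\ge3$ and the tests have higher degree in all three matrices. We also make no claim about machines with integer division or bitwise operations.

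\medskip
Counting tests cannot prove these bounds, because the single test $\sum_{i,j}(C-AB)_{ij}^2=0$ is already sound. Our main step is to show that a polynomial which vanishes on all correct products, and is cheap to compute, has a Hessian of low rank in $(B,C)$. Consequently, the tests of a fast verifier vanish to third order along a large rational subspace. From this subspace we build a wrong \emph{integer} product that passes every test. Section~\ref{sec:pre} fixes the model and collects standard tools, and Section~\ref{sec:main} contains the proofs.

\section{Preliminaries}
\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. An \emph{instance} is a triple $(A,B,C)$ of $n\times n$ integer matrices, and its \emph{errors} are the nonzero entries of $C-AB$.

A \emph{verifier} is a finite computation tree for a fixed $n$. Its \emph{values} are the input entries, integer constants, and the results of its operations. An internal node either adds, subtracts, or multiplies two available values, or branches on whether an available value is negative, zero, or positive. Each leaf accepts or rejects. The \emph{cost} is the largest number of internal nodes on a path from the root. An \emph{equality verifier} branches only on whether a value is zero. Every value is a polynomial in the input with integer coefficients. A verifier is \emph{quadratic} if there is one of the matrices $A$, $B$, $C$ in whose entries all tested polynomials have total degree at most two. A bound on the values always refers to their absolute values in actual executions on the instances under consideration.

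\medskip
The \emph{rank} of a space of bilinear forms in $(U,V)$ over $\CC$ is the least $r$ such that the space lies in the span of $r$ products of a linear form in $U$ and a linear form in $V$. Its \emph{border rank} is the least $r$ such that its tensor is a limit of tensors of rank at most $r$. Tensors of border rank at most $r$ form a Zariski closed set~\cite{BCS97}. Let $\bR(x,y,z)$ be the border rank of multiplying an $x\times y$ matrix by a $y\times z$ matrix. The function $\omega(a,b,c)$ is symmetric and convex, and it is nondecreasing and $1$-Lipschitz in each argument~\cite{LR83}. By Bini's theorem~\cite{Bini80,BCS97},
\begin{equation}
\label{eq:bini}
\bR(x,y,z)\ge n^{\omega(\log_n x,\,\log_n y,\,\log_n z)}.
\end{equation}

In an arithmetic circuit over $\CC$, we treat linear combinations as free and call the remaining multiplications \emph{products}. The theorem of Baur and Strassen~\cite{BS83} states that if a polynomial is computed with $T$ products, then all its first partial derivatives can be computed together with $3T$ products. We also use Borel's fixed point theorem~\cite[Theorem~10.4]{Borel91}: a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point.

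The next two lemmas are standard. The first is also a step in Chen's proof~\cite{Chen26}, and the second is the familiar argument about spaces of matrices of bounded rank~\cite{Flanders62}.

\begin{lemma}
\label{lem:mixed}
Let $\mathcal L$ be the span of the outputs of a circuit with $T$ products. Let $z$ be a point, and let the vectors $v(U)$ and $w(V)$ depend linearly on $U$ and $V$, respectively. The coefficients of $st$ in $f(z+sv(U)+tw(V))$, for $f\in\mathcal L$, form a space of bilinear forms of rank at most $2T$.
\end{lemma}

\begin{proof}
Modulo $s^2$ and $t^2$, each gate has the form $y_0+sy_1(U)+ty_2(V)+sty_3(U,V)$, and $y_3=0$ at the inputs. For a product, $(yy')_3=y_0y'_3+y'_0y_3+y_1y'_2+y'_1y_2$. Thus each product adds at most two terms to a spanning set for all the forms $y_3$.
\qed\end{proof}

\begin{lemma}
\label{lem:tangent}
Let $M(s)$ be a matrix of polynomials with $\rk M(s)\le\rk M(0)$ for infinitely many $s$. Then $M'(0)$ maps $\ker M(0)$ into $\im M(0)$.
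\end{lemma}

\begin{proof}
Choose bases in which $M(0)=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$. For $i,j>r$, the minor of $M(s)$ on the rows $[r]\cup\{i\}$ and the columns $[r]\cup\{j\}$ vanishes identically. Its derivative at $s=0$ is $M'(0)_{ij}$.
\qed\end{proof}

\section{Verifying the product}
\label{sec:main}

Throughout this section, $n\ge2$, $n\le k\le n^2$, $h=\lfloor k/n\rfloor$, and $m=\lfloor n/2\rfloor$. For the lower bounds, we set all but the first $h$ columns of $B$ and $C$ to zero, and regard $B$ and $C$ as $n\times h$ matrices. Every such instance has at most $k$ errors. Define
\[
\rho(r)=\bigl|\{(x,y)\in[n]\times[h]\colon\ \bR(x,m,y)\le r\}\bigr|.
\]

\subsection{The syndromes}
\label{sec:syndromes}

We first show that $\rho(r)$ bounds the number of independent linear combinations of the entries of a matrix product that can be obtained with $r$ products. This remains true, up to a small loss, if one factor is confined to a subspace. The use of Borel's theorem follows a common practice in border rank lower bounds, e.g.~\cite{CHL}.

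\begin{lemma}
\label{lem:forms}
Let $L$ be a space of linear forms on $\CC^{n\times h}$, and let $N\subseteq\CC^{n'\times h}$ be a subspace of codimension $c$. Assume that either $n'=n$, or $n'\ge m$ and $c=0$. If the bilinear forms $\lambda(UV)$, for $\lambda\in L$, have border rank at most $r$ on $\CC^{n\times n'}\times N$, then $\dim L\le\rho(r)+2c$.
\end{lemma}

\begin{proof}
Consider all pairs $(L,N)$ of the given dimensions that satisfy the bound on the border rank. They form a closed subset of a product of two Grassmannians, because on each standard affine chart the tensor depends polynomially on the coordinates. This subset is invariant under the action of $GL_n\times GL_{n'}\times GL_h$ given by
\[
U\mapsto g_1Ug_2^{-1},\qquad V\mapsto g_2Vg_3^T,\qquad UV\mapsto g_1UVg_3^T.
\]
By Borel's theorem, we may assume that $(L,N)$ is fixed by all lower triangular $g_1,g_2,g_3$.

The diagonal matrices act on different coordinates by different characters. Hence $L$ is spanned by the coordinate forms at some set $Y\subseteq[n]\times[h]$ of positions. Likewise, $N$ is defined by the vanishing of the coordinates at a set $Y'\subseteq[n']\times[h]$ of size $c$. Invariance under the elementary lower triangular matrices shows that both sets are closed under decreasing either index.

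The columns in which $Y'$ has more than $n/2$ positions are the first $j$ columns, for some $j\le 2c/n$. In the other columns, $N$ imposes no condition on the last $m$ rows of $V$. Let $(x,y)\in Y$ with $y>j$. Restrict to the first $x$ rows of $U$, the last $m$ inner indices, and the columns $j+1,\dots,y$ of $V$. This gives $\bR(x,m,y-j)\le r$. Therefore $|Y|\le\rho(r)+nj\le\rho(r)+2c$.
\qed\end{proof}

A polynomial $f(A,B,C)$ is a \emph{syndrome} if $f(A,B,AB)$ is identically zero. We expand a syndrome in the error matrix $E$ as
\begin{equation}
\label{eq:taylor}
f(A,B,AB+E)=\langle\ell_f,E\rangle+\tfrac12\langle H_fE,E\rangle+(\text{terms of degree at least $3$ in $E$}).
\end{equation}
Here $\ell_f\in\CC^{n\times h}$, the map $H_f$ is a symmetric linear operator on $\CC^{n\times h}$, and both depend polynomially on $(A,B)$. Let $J_f$ be the derivative of $\ell_f$ with respect to $B$, that is,
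\[
J_f(A,B)\,W=\frac{d}{d\epsilon}\,\ell_f(A,B+\epsilon W)\Big|_{\epsilon=0}.
\]

\begin{lemma}
\label{lem:ranks}
Let $\mathcal L$ be the span of some syndromes that are computed together with $T$ products, and let $\rho=\rho(6T)$. At every point $(A,B)$ the following hold.
\begin{enumerate}
\item[(i)] The space $\{\ell_f\colon f\in\mathcal L\}$ has dimension at most $\rho$.
\item[(ii)] For every $f\in\mathcal L$, $\rk J_f\le2\rho$.
\item[(iii)] For every $f\in\mathcal L$, $\rk H_f\le7\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(A,B)$. For $U\in\CC^{n\times n}$ and $V\in\CC^{n\times h}$, put
\[
z(s,t)=(A+sU,\ B+tV,\ AB+sUB+tAV).
\]
This point has the form required in Lemma~\ref{lem:mixed}, and its error matrix is $-st\,UV$.

\medskip
(i) By~\eqref{eq:taylor}, the coefficient of $st$ in $f(z(s,t))$ is $-\langle\ell_f,UV\rangle$. Apply Lemmas~\ref{lem:mixed} and~\ref{lem:forms}.

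\medskip
(ii) Fix $f$. Its gradient is computed with $3T$ products. Partition $[n]$ into sets $I$ and $I'$ of size at least $m$. Let $U$ be supported on the columns in $I$, let $V$ be supported on the rows in $I$, and let $W\in\CC^{n\times h}$ be supported on the rows in $I'$. Let $f_W$ be the derivative of $f$ in the constant direction $(0,W,AW)$. It is a linear combination of the entries of the gradient.

Since $UW=0$, the error matrix of $z(s,t)+\epsilon(0,W,AW)$ is still $-st\,UV$. Differentiating~\eqref{eq:taylor} with respect to $\epsilon$ gives
\[
f_W(z(s,t))\equiv-st\,\langle J_f(A+sU,B+tV)W,\,UV\rangle\pmod{s^2t^2}.
\]
So the coefficient of $st$ is $-\langle J_f(A,B)W,UV\rangle$. By Lemma~\ref{lem:mixed}, these forms, taken over all $W$, have rank at most $6T$. By Lemma~\ref{lem:forms} with $n'=|I|$, the matrices $J_fW$ span a space of dimension at most $\rho$. Exchanging $I$ and $I'$ accounts for the remaining rows and proves (ii).

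\medskip
(iii) An upper bound on rank is a Zariski closed condition. We may therefore assume that $(A,B)$ lies in the dense set where $\rk J_f$ is largest. By~\eqref{eq:taylor}, the coefficient of $st$ in the gradient $\nabla_Cf(z(s,t))$ is
\begin{equation}
\label{eq:grad}
\frac{d}{ds}J_f(A+sU,B)V\Big|_{s=0}-H_f(UV).
\end{equation}
Its entries are bilinear forms of rank at most $6T$ in total. Let $N=\ker J_f$, which has codimension at most $2\rho$ by (ii). For $V\in N$, the first term of~\eqref{eq:grad} lies in $\im J_f$ by Lemma~\ref{lem:tangent}.

Let $L$ consist of the forms $\lambda\circ H_f$, where $\lambda$ ranges over the linear forms that vanish on $\im J_f$. Applying these $\lambda$ to~\eqref{eq:grad} removes its first term. Hence the pair $(L,N)$ satisfies the hypothesis of Lemma~\ref{lem:forms} with $r=6T$, and $\dim L\le\rho+4\rho$. On the other hand, $\dim L\ge\rk H_f-2\rho$.
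\qed\end{proof}

Lemma~\ref{lem:ranks} bounds the second-order terms of one syndrome at a time. The next lemma removes them for all the syndromes at once, on a subspace defined over $\QQ$.

\begin{lemma}
\label{lem:subspace}
Let $f_1,\dots,f_r$ be syndromes with integer coefficients that are computed together with $T$ products. Let $A_0$ and $B_0$ be integer matrices, and let $C_0=A_0B_0$. There is a subspace $K\subseteq\QQ^{n\times h}\times\QQ^{n\times h}$ of codimension at most $12\rho(6T)$ such that, for all $(V,W)\in K$ and all $i$, the polynomial $f_i(A_0,B_0+sV,C_0+sW)$ is divisible by $s^3$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(6T)$, and use the coordinates $u=(V,E)$, where $E=W-A_0V$. For $f$ in the rational span of the $f_i$, \eqref{eq:taylor} gives
\[
f(A_0,B_0+sV,C_0+sW)\equiv s\langle\ell_f,E\rangle+\tfrac12s^2\,u^TM_fu\pmod{s^3},
\]
where $M_f=\left(\begin{smallmatrix}0&J_f^T\\J_f&H_f\end{smallmatrix}\right)$ and all coefficients are evaluated at $(A_0,B_0)$. By Lemma~\ref{lem:ranks}, $\rk M_f\le11\rho$. Choose $g$ in the span so that $\rk M_g$ is largest. Lemma~\ref{lem:tangent}, applied to $M_g+sM_f$, shows that $M_f$ maps $\ker M_g$ into $\im M_g$. These two spaces are orthogonal because $M_g$ is symmetric. Thus $u^TM_fu=0$ for every $f$ and every $u\in\ker M_g$. Let $K$ be the intersection of $\ker M_g$ with the hyperplanes $\langle\ell_f,E\rangle=0$. By Lemma~\ref{lem:ranks}(i), its codimension is at most $11\rho+\rho$.
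\qed\end{proof}

\subsection{The lower bounds}
\label{sec:lower}

We begin by converting a bound on $\rho$ into a bound on border rank.

\begin{lemma}
\label{lem:convert}
If $\rho(r)\ge\epsilon nh$ with $\epsilon>0$, then $\bR(n,n,h)\le3\lceil2/\epsilon\rceil^2r$.
\end{lemma}

\begin{proof}
Fewer than $\epsilon nh$ pairs in $[n]\times[h]$ have $x<\epsilon n/2$ or $y<\epsilon h/2$. Hence $\bR(x,m,y)\le r$ for some $x\ge\epsilon n/2$ and $y\ge\epsilon h/2$. Cut the product into blocks of this format, and use $m\ge n/3$.
\qed\end{proof}

A verifier that is quadratic in $A$ becomes quadratic in $B$ when we replace $(A,B,C)$ by $(B^T,A^T,C^T)$. So we only need to treat $B$ and $C$. A \emph{move} is a pair $(0,W)$ with $W\in\QQ^{n\times h}$. In the one case where we use the assumption that the verifier is quadratic in $B$, a move is instead a pair $(V,0)$. Either way, the moves form a space of dimension $nh$. If $A_0$ is invertible, then adding a nonzero move to $(B_0,A_0B_0)$ creates an error.

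\begin{theorem}
\label{thm:all}
Fix $d\ge1$. Consider a verifier that is correct on all instances with at most $k$ errors. Suppose that its values on these instances are at most $\gamma\alpha^d$, where $\alpha\ge1$ bounds the entries and $\gamma$ may depend arbitrarily on $n$. If $d<3$, or if the verifier is quadratic, then its cost is $\Omega(\bR(n,n,h))$, with a constant depending only on $d$. In particular, for $k=\lfloor n^\kappa\rfloor$ the cost is $\Omega(n^{\omega(1,1,\kappa-1)})$, and for $k=n^2$ it is $\Omega(n^\omega)$.
\end{theorem}

\begin{proof}
Let $T$ be the cost, and let $D=\lfloor d\rfloor$. For a tested polynomial $f$, let $f^{(j)}$ be its homogeneous part of degree $j$ in $(B,C)$. We call $f^{(0)},\dots,f^{(D)}$ the \emph{components} of $f$. The tree is finite, so we can choose integer matrices $A_0$ and $B_0$, with $A_0$ invertible, such that every component vanishing at $(A_0,B_0,C_0)$ is a syndrome. Here $C_0=A_0B_0$.

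Given rational matrices $B$ and $C$, run the verifier on $(A_0,tB,tC)$, where $t$ ranges over the positive multiples of their common denominator. Each test is a polynomial in $t$, so all large $t$ follow the same path. Call it the \emph{limit path} of $(B,C)$. If $f$ is tested on this path, then
\[
f(A_0,tB,tC)=\sum_jt^jf^{(j)}(A_0,B,C)=O(t^d),
\]
so the terms with $j>D$ vanish. Hence the outcome of the test is determined by the signs of the components of $f$ at $(A_0,B,C)$.

The limit path $\pi$ of $(B_0,C_0)$ accepts. The components of all polynomials tested on $\pi$ can be computed with $T'=(D+1)^2T$ products, by keeping the parts of degree at most $D$ of each value. Apply Lemma~\ref{lem:subspace} to those components that are syndromes, and suppose that $12\rho(6T')<nh$. Then $K$ contains a nonzero move $(V,W)$.

Under either hypothesis of the theorem, each component has degree at most two in $s$ along the line $(A_0,B_0+sV,C_0+sW)$. The syndromes are also divisible by $s^3$ there, so they vanish on the whole line. The other components keep their signs for a small rational $s\ne0$. By induction along $\pi$, the limit path of $(B_0+sV,C_0+sW)$ is $\pi$. Thus the verifier accepts an integer instance with errors, a contradiction.

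We conclude that $\rho(6T')\ge nh/12$. Lemma~\ref{lem:convert} and~\eqref{eq:bini} finish the proof.
\qed\end{proof}

We now fix $\alpha$ and let the tree depend on it. For polynomially bounded $\alpha$, comparisons have to be excluded, since a tree could identify its whole input by $O(n^2\log\alpha)$ steps of binary search. Call an instance \emph{admissible} if it has at most $k$ errors and entries at most $\alpha$ in absolute value. The \emph{generic path} of an equality verifier takes the zero branch at a test exactly when the tested polynomial is a syndrome. Our first task is to find an admissible instance on this path.

\begin{lemma}
\label{lem:generic}
Let $n$ be sufficiently large, $\alpha\ge n^{10}$, and $1\le d\le n$. Consider an equality verifier of cost $T\le n^3$ whose values on admissible instances are at most $\alpha^d$. Then some instance $(A_0,B_0,A_0B_0)$, with $A_0$ invertible and all entries at most $\alpha/2$ in absolute value, follows the generic path.
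\end{lemma}

\begin{proof}
Let $M=\lfloor\sqrt{\alpha/(2n)}\rfloor\ge\alpha^{0.45}/2$ and $w=d\log_2\alpha$. Choose the $N\le2n^2$ entries of $A$ and $B$ independently and uniformly from $[M]$. Then all entries of $(A,B,AB)$ are at most $\alpha/2$. For a value $y$ on the generic path, put $\bar y=y(A,B,AB)$.

We claim that $\deg\bar y\le w$ for every such $y$. Otherwise, let $y$ be the first exception, and let $e=\deg\bar y$. Then $w<e\le2w$. By the Schwartz--Zippel lemma~\cite{Schwartz80}, the random instance leaves the generic path before reaching $y$ with probability at most $Tw/M$.

Choose $v\in\{0,\dots,e\}^N$ at which the homogeneous part of $\bar y$ of degree $e$ is nonzero. For every integer point $x$, the polynomial $\bar y(x+sv)$ has degree $e$ in $s$ and an integer leading coefficient. Its absolute value is therefore at least $2^e$ unless $s$ is at distance less than $2$ from a root, which happens for at most $4e$ integers $s$. The box $[M]^N$ splits into at most $NeM^{N-1}$ arithmetic progressions with difference $v$. Hence $|\bar y|<2^e$ with probability at most $4Ne^2/M$.

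The two probabilities sum to at most $33n^4(\log_2\alpha)^2/M$, which is less than $1$ because $n^4\le\alpha^{0.4}$. So some admissible instance reaches $y$ and produces a value of absolute value at least $2^e>\alpha^d$. This contradiction proves the claim.

By the claim, the random instance leaves the generic path or has $\det A=0$ with probability at most $(Tw+n)/M<1$.
\qed\end{proof}

The subspace $K$ need not contain a small integer vector. However, it is enough to find a small vector that is congruent to one in $K$, because a bounded value that is divisible by a large modulus must be zero.

\begin{theorem}
\label{thm:word}
Let $n$ be sufficiently large, $\alpha\ge n^{10}$, and $1\le d\le n$. Consider an equality verifier of cost $T$ that is correct on all admissible instances, and whose values on them are at most $\alpha^d$.
\begin{enumerate}
\item[(i)] If $d<3$ is a constant, then $T=\Omega(\bR(n,n,h))$.
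\item[(ii)] If the verifier is quadratic, then $\rho(6T)\ge nh/(192d)$. In particular, $T=\Omega(\bR(n,n,h))$ for every constant $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both statements are trivial if $T>n^3$. Otherwise, let $z_0=(A_0,B_0,A_0B_0)$ be given by Lemma~\ref{lem:generic}. Its path $\pi$ accepts. Let $f_i$ be the polynomials found to be zero on $\pi$, all of which are syndromes, and let $g_j$ be those found to be nonzero.

Set $\theta=(d+3)/6$ in case (i), and $\theta=1/2$ in case (ii). Since $0<|g_j(z_0)|\le\alpha^d$, at most $Td/\theta\le2n^4$ primes in $[\alpha^\theta,2\alpha^\theta]$ divide some $g_j(z_0)$. By the prime number theorem, this interval contains a prime $p$ that divides none of them. Set $q=p^3$ in case (i), and $q=\lfloor\alpha^d\rfloor+1$ in case (ii). In both cases,
\[
\alpha^d<q\le\alpha^{4d}.
\]

Apply Lemma~\ref{lem:subspace} to the $f_i$. Identify the integer moves with $\ZZ^{nh}$, and let $\Lambda$ be the set of those that lie in $K$. Then $\ZZ^{nh}/\Lambda$ is a free abelian group of some rank $c\le12\rho(6T)$, so $\Lambda+q\ZZ^{nh}$ has index $q^c$. For $\lambda\in\Lambda$, the polynomial $f_i(z_0+s\lambda)\in\ZZ[s]$ is divisible by $s^3$. In case (ii) it also has degree at most two, and so it is zero. In both cases it follows that
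\begin{equation}
\label{eq:cong}
f_i(z_0+pu)\equiv0\pmod q\qquad\text{for all }u\in\Lambda+q\ZZ^{nh}.
\end{equation}

Let $P=\lfloor\alpha^{1-\theta}/4\rfloor$, and suppose that $(P+1)^{nh}>q^c$. As in the proof of Siegel's lemma, two points of $\{0,\dots,P\}^{nh}$ lie in the same coset of $\Lambda+q\ZZ^{nh}$. Let $u\ne0$ be their difference. The entries of $pu$ are at most $\alpha/2$ in absolute value, so $z=z_0+pu$ is an admissible instance with errors.

We show by induction that $z$ follows $\pi$. At a test $g_j$, we have $g_j(z)\equiv g_j(z_0)\not\equiv0\pmod p$. If $z$ reaches a test $f_i$, then $|f_i(z)|\le\alpha^d<q$, and~\eqref{eq:cong} forces $f_i(z)=0$. Thus $z$ is accepted, a contradiction.

Therefore $(P+1)^{nh}\le q^c$. For large $n$ we have $P+1\ge\alpha^{(1-\theta)/2}$, and hence
\begin{equation}
\label{eq:corank}
12\rho(6T)\ge c\ge\frac{(1-\theta)nh}{8d}.
\end{equation}
Both statements follow from~\eqref{eq:corank} and Lemma~\ref{lem:convert}.
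\qed\end{proof}

\begin{remark}
Part (ii) extends to some verifiers of high degree, such as those that feed a vector computed from $C$ back into a matrix-vector product with $C$. Suppose that on each path one can mark $\nu\le nh/(32d)$ values so that every product of two values depending on $C$ has a marked factor. Fix $A_0$ and $B_0$, and go through the marked values in order, requiring each to keep its value at $z_0$. Each requirement is one linear condition on the move, given the earlier ones. On the resulting subspace, all values are affine in the move. Intersecting $\Lambda$ with this subspace increases $c$ by at most $\nu$, and the same proof gives $\rho(6T)\ge nh/(384d)$.
\end{remark}

\subsection{The algorithm}
\label{sec:algo}

We now show that the bounds are attained. Fix $1\le\kappa\le2$ and $0\le\delta<1$, let $k=\lfloor n^\kappa\rfloor$, and put
\[
\sigma=\kappa-\delta,\qquad\eta=\min\{\kappa-1,\ \sigma/2\},\qquad\tau=\max\{2,\ \omega(\sigma-\eta,1,\eta)\}.
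\]
The function $\phi(b)=\omega(\sigma-b,1,b)$ is convex and symmetric about $\sigma/2$. It is therefore nonincreasing on $[0,\sigma/2]$.

The algorithm combines two known ideas. It sketches $C-AB$ from both sides at several aspect ratios, as Graia~\cite{Graia26} does. It then packs several entries of a sketch into one integer, as Korec and Wiedermann~\cite{KW14} do, but along rows and columns together.

Fix $\epsilon>0$. By~\cite[Theorem~3.2]{BGGW25}, for each $a\in[0,1]$ there is an explicit $0$-$1$ matrix $G_a$ with the following properties. It has $n$ columns and $O(n^{a+3\epsilon})$ rows, it has polylogarithmically many ones per column, and $G_a\mathbf v\ne\mathbf0$ for every nonzero $\mathbf v$ with at most $n^{a+\epsilon}$ nonzero entries. Let $\mathcal N$ be a finite subset of $[\kappa-1,1]$ that comes within $\epsilon$ of every point of this interval.

For $a\in\mathcal N$, let $b=\kappa-a$. If $b\le a$, set $b'=\min\{b,\sigma/2\}$ and $a'=\sigma-b'$. Otherwise, define $a'$ and $b'$ symmetrically. Then
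\[
a'\le a,\qquad b'\le b,\qquad a'+b'=\sigma,\qquad\min\{a',b'\}\ge\eta.
\]
Put $x=\lceil n^{a-a'}\rceil$, $y=\lceil n^{b-b'}\rceil$, and $\beta=\alpha^3$. Note that $xy\le4n^\delta$. Let $P_a$ be the matrix that combines each group of $x$ consecutive rows of $G_a$ with the weights $1,\beta,\dots,\beta^{x-1}$. Let $Q_a$ be the matrix that combines each group of $y$ consecutive rows of $G_b$ with the weights $1,\beta^x,\dots,\beta^{x(y-1)}$. The last group may be shorter in each case.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Require $(A,B,C)$ is admissible
\Ensure the instance is accepted if and only if $AB=C$
\For{$a\in\mathcal N$, with $b=\kappa-a$}
    \State $A'\gets P_a(G_aA)$
    \State $B'\gets(BG_b^T)Q_a^T$
    \State $C'\gets P_a(G_aCG_b^T)Q_a^T$
    \If{$A'B'\ne C'$} \textbf{reject} \EndIf
\EndFor
\State \textbf{accept}
\end{algorithmic}
\caption{Verification with values bounded by $\alpha^{O(n^\delta)}$.}\label{alg:main}
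\end{algorithm}

\begin{lemma}[Correctness of Algorithm~\ref{alg:main}]
\label{lem:correct}
If $\alpha\ge n^{10}$, then Algorithm~\ref{alg:main} is correct on all admissible instances.
\end{lemma}

\begin{proof}
A correct product passes every test. Suppose that $E=C-AB$ has $r\ge1$ nonzero rows, and that the sparsest of them has $r'$ nonzero entries. Then $r,r'\le n$ and $rr'\le n^\kappa$. Choose $a\in\mathcal N$ within $\epsilon$ of $\max\{\log_nr,\kappa-1\}$, so that $r\le n^{a+\epsilon}$ and $r'\le n^{b+\epsilon}$. The matrix $EG_b^T$ is nonzero, and each of its columns has at most $r$ nonzero entries. Hence $E'=G_aEG_b^T\ne\mathbf0$.

The entries of $E'$ are at most $2n^3\alpha^2<\beta$ in absolute value. Each entry of $C'-A'B'=P_aE'Q_a^T$ is the sum of one block of entries of $E'$, weighted by distinct powers of $\beta$. If the block is nonzero, then its nonzero entry of least weight is not divisible by $\beta$, so the sum is nonzero.
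\qed\end{proof}

\begin{theorem}
\label{thm:tradeoff}
Let $\alpha\ge n^{10}$, and consider the instances with at most $\lfloor n^\kappa\rfloor$ errors and entries at most $\alpha$ in absolute value.
\begin{enumerate}
\item[(i)] Every quadratic equality verifier that is correct on these instances, with values at most $\alpha^{O(n^\delta)}$, has cost at least $n^{\tau-o(1)}$.
\item[(ii)] For every $\epsilon>0$, there is such a verifier of cost $O(n^{\tau+\epsilon})$ whose tests are linear in $C$. For $\delta=0$, it does not depend on $\alpha$ and its values are at most $n^{O(1)}\alpha^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $T$ be the cost. The path of the all-zero instance must use every entry of $C$, since otherwise it would accept an instance with one error. Thus $T\ge n^2/2$.

By Theorem~\ref{thm:word}(ii), $\rho(6T)=\Omega(n^\sigma)$. For any $X$, at most $X(1+\ln n)$ pairs $(x,y)\in[n]\times[h]$ have $xy\le X$. Hence $\bR(x,m,y)\le6T$ for some pair with $xy\ge n^{\sigma-o(1)}$ and $y\le n^{\kappa-1}$. By~\eqref{eq:bini}, monotonicity, and the Lipschitz property, there are $a,b\ge0$ with $a+b=\sigma$ and $b\le\kappa-1$ such that $T\ge n^{\omega(a,1,b)-o(1)}$. Since $\min\{a,b\}\le\eta$, we have $\omega(a,1,b)=\phi(\min\{a,b\})\ge\phi(\eta)$.

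\medskip
(ii) We analyze Algorithm~\ref{alg:main}, which has a constant number of rounds. The matrices $A'$, $B'$, and $C'$ are obtained with $O(n^{2+6\epsilon})$ operations. The matrix $A'$ has $O(n^{a'+3\epsilon})$ rows, $B'$ has $O(n^{b'+3\epsilon})$ columns, and $\omega(a',1,b')\le\phi(\eta)$.

The exponents of matrix multiplication are the same over $\QQ$ and $\CC$~\cite{Strassen88}. Take a fixed rational bilinear scheme that is optimal up to $\epsilon$ in the exponent, clear its denominators, and apply it recursively for $O(\log n)$ levels. This computes $\Delta A'B'$, for a known positive integer $\Delta=n^{O(1)}$, with $O(n^{\phi(\eta)+7\epsilon})$ operations and no division. We compare the result with $\Delta C'$.

All values are at most $n^{O(1)}\alpha^2\beta^{xy-1}=\alpha^{O(n^\delta)}$. If $\delta=0$, then $x=y=1$ and $\beta$ is not used. Replacing $\epsilon$ by $\epsilon/7$ completes the proof.
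\qed\end{proof}

For $\delta=0$ we have $\tau=\omega(1,1,\kappa-1)$, so the exponents in Theorems~\ref{thm:all} and~\ref{thm:word}(i) are optimal when $2<d<3$. For $\kappa=2$ we have $\tau=\max\{2,\omega(1-\delta/2,1,1-\delta/2)\}$. The Lipschitz property and~\cite[Theorem~1.1]{Uznanski26} give
\[
\omega-\delta\le\omega(1-\delta/2,\,1,\,1-\delta/2)\le(3-\delta/2)^2/4,
\]
which yields the thresholds stated in the introduction.

\section{Concluding remarks}

For deterministic division-free trees whose values grow like $\alpha^d$ with $d<3$, verifying an integer matrix product is as hard as computing it, in the settings of Theorems~\ref{thm:all} and~\ref{thm:word}. For quadratic equality verifiers and $\alpha\ge n^{10}$, we have determined the exact exponent as a function of the number of errors and the length of the integers.

Two questions remain open. The first is whether the lower bound holds for every constant $d$ with no restriction on the tests. The difficulty comes from tests of the form $\mathbf u^T(C-AB)\mathbf v=0$, where $\mathbf u$ and $\mathbf v$ are themselves nonlinear functions of all three matrices. Defeating many such tests at once seems to require integer points on large systems of equations of high degree, and our linear subspaces do not supply them. The second concerns integer division. With division and unbounded values, even the product can be computed with $O(n^2)$ operations~\cite{LZ07}. Our bounds do not cover division with bounded values, and hence do not cover algorithms that reduce the data modulo primes, such as those in~\cite{Kunnemann18,BGGW24}.

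\end{document}
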